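# Differentiable Low-rank Regularization with an Asymptotically Optimal Number of Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank regularizers can be evaluated by matrix products alone, which makes them differentiable and easy to parallelize. Li et al. (2025) proved a convergence theorem for such an estimator of the Schatten-$p$ norm. After $M$ products their bias bound decays no faster than $2^{-M/3}$, its constants depend on the matrix, and a sampling error remains. We determine the optimal worst-case rate. For every real $p>0$, we give a deterministic smooth estimator that attains relative error $\epsilon$ on all $n\times n$ matrices with $(1/p+o(1))\log_2(n/\epsilon)$ products. If $p$ is not an even integer, no algorithm built from products, linear combinations and traces does better, even with randomization and adaptivity, provided $\epsilon$ is small and $n$ is at least polylogarithmic in $1/\epsilon$. For rational $p$ the two bounds differ by $O(\log\log(n/\epsilon))$. We also prove upper and lower bounds for every concave rank penalty.

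## 1 Introduction

Low-rank regularization (LRR) adds a term $\mathcal R(S)=\sum_i h(\sigma_i(S))$ to a loss function. Evaluating it by singular value decomposition fits poorly with GPUs and automatic differentiation.

Li et al. (2025) avoid the decomposition. They use $k_1$ steps of a pseudo-inverse iteration, $k_2$ Newton–Schulz steps and $N$ Gaussian probes. Their main theorem (Theorem 4) bounds the relative error of the resulting estimate $X$ of $\|S\|_p^p$, for integer $p$:

$$\Pr\Big(\big|X-\|S\|_p^p\big|>\epsilon\|S\|_p^p\Big)\le \frac{2C(k_1,k_2)^2\,\|S\|_{2p}^{2p}}{N\,\|S\|_p^{2p}\,(\epsilon-E(k_1,k_2))^2}.$$

(The paper prints $\epsilon+E$. Chebyshev's inequality gives $\epsilon-E$, for $\epsilon>E$.) The bias bound $E$ contains a term of order $2^{-k_2}$, and each Newton–Schulz step takes three products.

This leaves the cost of the task open. The constants in $E$ deteriorate as the least nonzero singular value shrinks, and shrinking singular values is the purpose of LRR. Moreover, an algorithm could use traces to learn about the spectrum and adapt its iteration.

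In this paper we determine how many products are needed. The contributions are as follows.

1. For every real $p>0$ we construct a smooth estimator with relative error $O(\operatorname{rank}(S)\,2^{-pk})$ from $k+o(k)$ products, with a corresponding gradient bound. It needs no sampling and no bound on the condition number.
2. We prove a matching lower bound in both $n$ and $\epsilon$, against randomized adaptive algorithms that read traces exactly.
3. We extend both bounds to all concave penalties $h$. The governing quantity is $\log_2(1/h^{-1}(\epsilon/n))$.

## 2 Related Work

### 2.1 Relaxations of the Rank Function

Apart from $x^p$, the penalties considered by Li et al. are multiples of $1-e^{-x/\gamma}$, $x/(x+\gamma)$ or $\ln(1+x/\gamma)$. We call these the *standard penalties*. Other concave penalties, such as the capped nuclear norm, are not smooth (Hu et al., 2021). Li et al. reduce a general $h$ to integer powers by Taylor or Laguerre series. We expand $\ln h$ in the variable $\ln\sigma$, which requires no smoothness.

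### 2.2 Computation of Spectral Sums and Matrix Functions

The sampling error of trace estimators is well understood (Cortinovis and Kressner, 2022; Meyer et al., 2021). Musco et al. (2018) and Bhattacharjee et al. (2024) estimate Schatten norms without a condition number from matrix-vector products, and Dereziński et al. (2026) prove lower bounds for spectral sums in that model. Those algorithms take polynomially many sequential steps, so their costs are not comparable with a count of dense products.

The closest work counts dense products for matrix functions. Rubensson (2011) and Chen and Chow (2014) accelerate polynomial iterations by folding the spectrum, an idea that we also use. Polar Express (Amsel et al., 2025) is optimal among compositions of odd polynomials of given degrees, and its output yields the nuclear norm. A degree count shows that cubic and quintic compositions spend at least $2/\log_23\approx1.26$ and $3/\log_25\approx1.29$ products per halving of the smallest singular value that they resolve. For inversion, Sao (2026) obtains the coefficient $1.54$. Other circuits for the step function and the polar factor are studied by Rubensson et al. (2026) and Du and Su (2026); see also Amsel et al. (2026, Section 6.3).

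Our upper bound has coefficient $1$ for the logarithm and for all real powers. We know of no earlier lower bound of our kind. It starts from moment matching, which is standard in spectrum estimation (Kong and Valiant, 2017). It also uses hitting sets for circuits, an idea of Heintz and Schnorr (1980), and an inequality of the type proved by Logvinenko and Sereda (1974).

## 3 Methodology

### 3.1 Notations and Problem Statement

**Notations.** The input is $S\in\mathbb R^{n\times n}$, with rank $r$ and singular values $\sigma_i$. We write $\|S\|_p^p=\sum_i\sigma_i^p$, and $\|S\|_*$ and $\|S\|$ for the nuclear and spectral norms. The *cost* of a polynomial is the number of multiplications needed to build it from $1$ and its variable, when linear combinations are free. Constants may depend on a fixed exponent such as $p$.

**Problem statement.** A *trace program* starts from $I$ and $S$. It may form transposes, linear combinations and inner products $\operatorname{tr}(A^\top B)$ of available matrices for free. Each matrix product costs one unit. Its instructions, coefficients and output are arbitrary Borel functions of a random seed and the inner products read so far. It halts on every input, and arithmetic is exact.

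We study two quantities, each with success probability at least $2/3$ on every input.

- $M_p(n,\epsilon)$ is the least worst-case number of products needed to estimate $\|S\|_p^p$ within $\epsilon\|S\|_p^p$.
- $M_h(n,\epsilon)$ is the least worst-case number needed to estimate $\mathcal R(S)$ within $\epsilon(1+\mathcal R(S))$, given that $\|S\|\le1$.

### 3.2 Differentiable Low-rank Regularization with Few Products

#### Matrix logarithm and powers

On a fixed interval, classical iterations are cheap.

**Proposition 1** (after Brent, 1976). *Let $b\ge2$. On a fixed compact subinterval of $(0,\infty)$, accuracy $2^{-b}$ costs $O(\log b)$ for a fixed rational power, $O(\log^2b)$ for $\ln$, and $O(\log^3b)$ for a fixed real power. On any fixed compact interval, $\exp$ costs $O(\log^3b)$.*

The next theorem reduces an exponentially wide range to a fixed one. It is applied to $y=\sigma^2$, so it spends one product per halving of $\sigma$.

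**Theorem 1.** *Let $k,b\ge2$ be integers and let $y$ range over $[4^{-k},1]$.*

*(a) There is a polynomial $L_k$ of cost $k+O(\log k)$ with $|L_k(y)-\log_4(1/y)|\le1$.*

*(b) Given $L_k$, a further $O(\log k+\log^3b)$ products give $\ln y$ within $2^{-b}$, or a fixed real power $y^a$ within relative error $2^{-b}$. For rational $a$, a further $O(\log k+\log b)$ products suffice.*

#### Generalized low-rank regularization

A *concave penalty* is a continuous, concave, nondecreasing $h$ on $[0,1]$ with $h(0)=0$ and $h(1)=1$. For $0<u<1$ put $k_h(u)=\log_2(1/h^{-1}(u))$. We call $h$ a *Bernstein penalty* if $h(x)=ax+\int_0^\infty(1-e^{-tx})\,d\omega(t)$ with $a\ge0$ and $\omega$ a positive measure. This class contains the standard penalties and $x^p$ for $p\le1$.

**Theorem 2.** *Let $h$ be a concave penalty, $0<\epsilon\le1/8$ and $K=\lceil k_h(\epsilon/n)\rceil$.*

*(a) There is a polynomial $P$ of cost $K+O(\sqrt{K/\epsilon})$ such that, whenever $\|S\|\le1$,*

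$$(1-\epsilon)\mathcal R(S)\le\operatorname{tr}P(SS^\top)\le\mathcal R(S)+\epsilon .$$

*For Bernstein penalties the cost is $K+O(\sqrt{K\log(K/\epsilon)})$. These constants are absolute. For a standard penalty with fixed $\gamma$ the cost is $K+O(\log^3K)$.*

*(b) There is an absolute constant $C$ such that $n\ge K^C$ implies*

$$M_h(n,\epsilon)\ge k_h(K^C\epsilon/n)-6.$$

In this range of $n$, each fixed standard penalty therefore needs $(1+o(1))\log_2(n/\epsilon)$ products. For fixed $\epsilon$, so does every fixed concave penalty with finite slope at zero.

### 3.3 Algorithm and Convergence Analysis

Put $\alpha=p/2$ and $\nu=\lceil\alpha\rceil$, and write $(1-u)^{\alpha-\nu}=\sum_{i\ge0}c_iu^i$.

> **Algorithm 1: the estimator $F_k(S)$ of $\|S\|_p^p$**
>
> 1. If $S=0$, return $0$. Otherwise set $A=SS^\top$, $\tau=(\operatorname{tr}A^\nu)^{1/\nu}$, $Y=A/\tau$ and $\delta=2^{-k}$.
> 2. Evaluate $L_{k+1}$ at $(Y+\delta^2I)/2$.
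> 3. For $0\le i<\nu$, use Theorem 1(b) with $b=k^2$ to compute $R_i\approx(Y+\delta^2I)^{\alpha-\nu-i}$.
> 4. Return $\tau^\alpha\operatorname{tr}\big(Y^\nu\sum_{i<\nu}c_i\delta^{2i}R_i\big)$.

**Theorem 3** (Main result). *Fix a real $p>0$.*

*(a) For $k\ge2$, Algorithm 1 uses $k+O(\log^3k)$ products, and $k+O(\log k)$ if $p$ is rational. The function $F_k$ is smooth on $S\ne0$, where*

$$\big|F_k(S)-\|S\|_p^p\big|+\big\|\nabla F_k(S)\,S^\top-p(SS^\top)^{p/2}\big\|_*\le C_p\,r\,2^{-pk}\,\|S\|_p^p .$$

*(b) If $p$ is not an even integer, there are $\epsilon_p,C_p'>0$ such that, for $\epsilon\le\epsilon_p$ and $n\ge(\log_2(n/\epsilon))^{C_p'}$,*

$$M_p(n,\epsilon)\ge\tfrac1p\log_2(n/\epsilon)-O(\log\log(n/\epsilon)).$$

*Consequently, in this range, every rational $p$ other than an even integer satisfies*

$$M_p(n,\epsilon)=\frac1p\log_2\frac n\epsilon\pm O\Big(\log\log\frac n\epsilon\Big).$$

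**Remarks:**

1) For integer $p$, the setting of Li et al., $M$ products give relative error $r\,2^{-pM}M^{O(1)}$ on every input. The mean of their estimator is the output of a trace program, so part (b) also limits its bias.

2) For invertible $S$ we have $p(SS^\top)^{p/2}=(\nabla\|S\|_p^p)S^\top$. Dividing the bound in (a) by the least singular value thus bounds the error of the gradient itself.

3) Some restrictions in (b) are necessary. Even $p$ needs only $O(1)$ products. Also, $O(\sqrt n)$ products give $\operatorname{tr}A^j$ for all $j\le n$, and hence the whole spectrum (Preparata and Sarwate, 1978).

4) The lower bound does not cover algorithms that read entries or work with individual vectors.

All proofs are in the Appendix.

## 4 Conclusion

We have determined, up to lower-order terms, how many matrix products a trace program needs for Schatten norms and the standard rank penalties. A deterministic smooth estimator attains the optimum, so randomization and adaptivity do not improve the leading term. The results are asymptotic and assume exact arithmetic. The hidden constants are large, we report no experiments, and we claim no speedup at the precisions used in training.

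## Appendix

### A. Proofs of the upper bounds

We use three standard facts.

- The Chebyshev polynomial $T_{2^j}$ costs at most $j$.
- A polynomial of degree $D$ costs $O(\sqrt D)$ (Paterson and Stockmeyer, 1973).
- By Markov's inequality, a polynomial $g$ of degree $D$ that maps $[0,1]$ into itself has $|g'|\le D^2$ and $|g''|\le2D^4$ there.

Write $\lambda(y)=\log_4(1/y)$.

#### Auxiliary propositions and lemmas

**Proof of Proposition 1.** For $x^{-1/q}$, start from a fixed positive polynomial $v$ with $e=1-xv^q\in[0,1/2]$, and iterate $v\leftarrow v(1+e/q)$. The new value of $xv^q$ is $(1-e)(1+e/q)^q\in[1-e^2,1]$. So $O(\log b)$ steps suffice, and all rational powers follow. Since scaling is free, the cost of a given relative accuracy depends on the interval only through the ratio of its endpoints.

For the logarithm, take $s=2^bx$ in the formula (Brent, 1976)

$$\ln s=\frac{\pi}{2\,\mathrm{AGM}(1,4/s)}+O(s^{-2}\ln s).$$

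The arithmetic-geometric mean reaches relative accuracy $4^{-b}$ in $O(\log b)$ steps. Each step is monotone and homogeneous of degree one. Hence each iterate varies by a bounded factor as $x$ varies, and the relative errors of the steps add. Each square root, and the final reciprocal, therefore costs $O(\log b)$.

For $\exp$, iterate $z\leftarrow z(1+x-\ln z)$ from a fixed, sufficiently accurate polynomial. If the logarithm has error $\xi$, then $e=x-\ln z$ becomes $O(e^2+|\xi|)$. So $O(\log b)$ logarithms suffice. Finally, $x^a=\exp(a\ln x)$. ∎

The first lemma is a power of the classical Dolph–Chebyshev window.

**Lemma 1.** *For $0<\ell\le1$ and $a\ge1$ there is a polynomial $\beta_{\ell,a}:[0,1]\to[0,1]$ of cost at most $\lambda(\ell)+\log_2a+3$ with*

$$1-16ay/\ell\le\beta_{\ell,a}(y)\le\exp(-a\min\{y/\ell,1\}).$$

*Proof.* Let $D$ be the power of two in $[\ell^{-1/2},2\ell^{-1/2})$, and put

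$$\beta_0(y)=\frac{1+T_D(1+2\ell-2y)}{1+T_D(1+2\ell)}.$$

Since $T_D(1+2\ell)\ge1+2\ell D^2\ge3$, we have $0\le\beta_0\le1/2$ on $[\ell,1]$. On $[0,\ell]$ the function is convex and decreases from $1$. Thus $\beta_0\le1-\frac12\min\{y/\ell,1\}$. Markov's inequality gives $\beta_0\ge1-4y/\ell$. Now raise $\beta_0$ to the power of two in $[2a,4a)$. ∎

The window spends $\log_2a$ products on accuracy. The next lemma gains accuracy from the same products that amplify small arguments.

**Lemma 2.** *Let $k\ge2$, $j_0=\lceil\log_2k\rceil$ and $t=j_0(j_0+1)/2$. For each integer $b\ge t$ there is a polynomial $f_b:[0,1]\to[0,1]$ of cost $b+O(1)$ such that*

$$\tfrac1{10}\min\{4^by,4^{-t}\}\le f_b(y)\le4^{b+4}y,\tag{1}$$

$$1-f_b(y)\le4^{-k}\quad\text{for }y\ge4^{t-b}.\tag{2}$$

*Proof.* Let $\Lambda(u)=4u(1-u)$. Its $j$th iterate satisfies $\Lambda^j(\sin^2\theta)=\sin^2(2^j\theta)$. Put

$$\gamma_j=\cos^2(\pi/2^{j+1}),\qquad G_j(u)=\Lambda^j(\gamma_ju),\qquad G=G_{j_0}\circ\dots\circ G_1.$$

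Then $G$ maps $[0,1]$ into itself, has cost $t$ and degree $2^t$, and vanishes at $0$.

By Viète's product, $G'(0)=4^t\prod_j\gamma_j\ge(4/\pi^2)4^t$. Markov's inequality now gives $G(u)\le4^tu$ on $[0,1]$, and $G(u)\ge4^tu/5$ for $u\le4^{-t}/5$.

The map $\Lambda^j$ attains its maximum $1$ at the interior point $\gamma_j$. Hence $G_j(1)=1$ and $G_j'(1)=0$, so $1-G_j(u)\le16^j(1-u)^2$. The numbers $e_j=16^{j+2}(1-G_j\circ\dots\circ G_1(u))$, with $e_0=256(1-u)$, therefore satisfy $e_j\le e_{j-1}^2$. If $1-u\le2^{-10}$, then $e_0\le1/4$ and $1-G(u)\le4^{-k}$.

Take $\ell=4^{t-b}$ and $u=1-\beta_{\ell,7}(y)$. Then $\frac12\min\{y/\ell,1\}\le u\le112y/\ell$, and $1-u\le e^{-7}<2^{-10}$ for $y\ge\ell$. Set $f_b=1-(1-u)(1-G(u))$. This gives (2), and (1) follows from $\max\{u,G(u)\}\le f_b\le u+G(u)$. ∎

**Lemma 3.** *For all large $k$ there is a polynomial $U$ of cost $k+O(\log k)$ such that $\lambda-O(\log^3k)\le U\le\lambda$ on $[4^{-k},1]$, and $U\ge k-O(\log k)$ on $[4^{-k},2\cdot4^{-k}]$.*

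*Proof.* **Step 1: shrinking the range.** Use $t$ and $f_b$ from Lemma 2. Start with $s_0=y$ and $k_0=k$. While $k_j\ge30t$, put $b_j=\lfloor k_j/4\rfloor$, $B_j=b_j+2t$, and

$$e_j=f_{b_j}(s_j),\quad g_j=f_{2t}(e_j),\quad s_{j+1}=\frac{s_j+g_j(1-g_j)}2,\quad k_{j+1}=k_j-B_j+5.$$

For large $k$ we have $B_j\le k_j/3$ and $k_{j+1}\le3k_j/4$. The process stops after $J=O(\log k)$ stages, with $20t\le k_J<30t$ and $\sum_jB_j=k-k_J+5J$. Two applications of (1) give

$$\tfrac1{100}\min\{4^{B_j}s_j,4^{-t}\}\le g_j\le4^{B_j+8}s_j.\tag{3}$$

By induction, $s_j\in[4^{-k_j},1]$. Indeed, if $g_j\le1/2$, then $s_{j+1}\ge g_j/4\ge4^{B_j-k_j-5}$. If $g_j>1/2$, then $s_{j+1}\ge s_j/2\ge4^{-B_j-9}\ge4^{-k_{j+1}}$.

**Step 2: recovering the logarithm.** Drop the index $j$ and write $s'=s_{j+1}$. We claim that

$$\lambda(s)=(1-e)B+\big(1-(1-e)g\big)\lambda(s')+O(t).\tag{4}$$

Note that $B$, $\lambda(s)$ and $\lambda(s')$ lie in $[0,k]$, and that $k4^{-t}\le1$.

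Suppose $e\ge4^{-t}$. By (2), $1-g\le4^{-k}\le s$, so $s/2\le s'\le s$. The main terms on the right of (4) then equal $\lambda(s)+(1-e)(B-\lambda(s))+O(1)$. If $\lambda(s)\le b-t$, then $1-e\le4^{-k}$ by (2). Otherwise (1) gives $b-t<\lambda(s)\le b+t+4$. In both cases (4) holds.

Suppose $e<4^{-t}$. By (2), $s<4^{t-b}$, so (3) gives $\lambda(g)=\lambda(s)-B+O(t)$. The main terms in (4) equal $B+(1-g)\lambda(s')+O(1)$. It remains to show that $(1-g)\lambda(s')=\lambda(g)+O(t)$. If $g\le1/2$, this follows from $g/4\le s'\le4^{O(t)}g$ and the boundedness of $g\lambda(g)$. If $g>1/2$, then $s'\ge(1-g)/4$, so both $(1-g)\lambda(s')$ and $\lambda(g)$ are $O(1)$. This proves (4).

Define $U_J=0$ and

$$U_j=(1-e_j)B_j+\big(1-(1-e_j)g_j\big)U_{j+1}.$$

The coefficient of $U_{j+1}$ lies in $[0,1]$, so errors add. Thus $|U_0-\lambda(y)|\le E$ for a number $E=O(tJ)=O(\log^3k)$.

**Step 3: correcting the lower end.** Let $z=1-\prod_j(1-g_j)$, so that $\max_jg_j\le z\le\sum_jg_j$. For an absolute constant $C$,

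$$\min\{4^{k-k_J}y,\,4^{-t}/100\}\le z\le k^C4^{k-k_J}y.$$

The upper bound follows from (3) and $s_{j+1}\le4^{B_j+8}s_j$. For the lower bound, suppose $z<4^{-t}/100$. Then (3) gives $g_j\ge4^{B_j}s_j/100$ and $s_{j+1}\ge4^{B_j-5}s_j$ for all $j$. Hence $z\ge g_{J-1}\ge4^{k-k_J}y$.

Put $\ell=k^{C+2}4^{-k_J}$, which is at most $4^{-t}/100$ for large $k$, and let $\beta=\beta_{\ell,2k}(z)$. By Lemma 1, $1-\beta\le64/k$ when $y\le2\cdot4^{-k}$, and $\beta\le\exp(-2k)$ when $y\ge k^{C+2}4^{-k}$.

The polynomial $(1-\beta)(U_0-E)+\beta k$ is at least $\lambda-2E$. It is at most $\lambda+\beta(k-\lambda)\le\lambda+O(\log k)$. For $y\le2\cdot4^{-k}$ it is at least $k-O(1)$. Subtracting a suitable number of size $O(\log k)$ gives $U$. The total cost is $\sum_jB_j+O(J)+k_J+O(\log k)=k+O(\log k)$. ∎

#### Convergence of the sub-procedures

**Proof of Theorem 1.** (a) Let $T(k)$ be the least cost of approximating $\lambda$ on $[4^{-k},1]$ within $1-1/k$. It is finite by Weierstrass's theorem.

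For large $k$, let $E=\lceil C\log^3k\rceil$ exceed the error in Lemma 3, and put $k'=k-E$. Take the polynomial of Lemma 3 for $k'$, and let $U$ be its value at $\tilde y=y+4^{-k'}(1-y)$. Since $\max\{y,4^{-k'}\}\le\tilde y\le2\max\{y,4^{-k'}\}$, the two conclusions of that lemma give

$$0\le\lambda(y)-U\le E+O(\log k)\qquad\text{on }[4^{-k},1].$$

The first conclusion covers $y\ge4^{-k'}$, and the second covers the remaining $y$.

Let $W=(1+(U-1)\ln4/m)^m$, where $m$ is a sufficiently large power of two of order $k^3$. This takes $O(\log k)$ squarings, and $|\log_4W-(U-1)|\le1/k$. Hence $yW\in[4^{-k''},1]$ for an integer $k''$ with $E\le k''\le E+O(\log k)\le\sqrt k$.

Adding $U-1$ to an approximation of $\lambda(yW)$ gives $\lambda(y)$ within $1/k+1-1/k''\le1-1/k$. Therefore

$$T(k)-k\le T(k'')-k''+O(\log k).$$

The logarithms decrease geometrically along this recursion, so $T(k)\le k+O(\log k)$.

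(b) Let $m$ be the power of two in $[16k^2,32k^2)$. Put $v=1+L_k(y)\ln4/m$ and $w=yv^m$. Since $m\ln v=\ln(1/y)+O(1)$, both $v$ and $w$ lie in a fixed compact subinterval of $(0,\infty)$. Apply Proposition 1, with $b+O(\log k)$ bits, to the exact identities

$$\ln y=\ln w-m\ln v,\qquad y^a=w^a(v^{-a})^m.\qquad∎$$

**Proof of Theorem 2(a).** Extend $h$ by the constant $1$ beyond $x=1$, or by its integral formula in the Bernstein case. Concavity gives $h(x)\ge x$ on $[0,1]$, so $K\ge\log_2(n/\epsilon)$.

Put $\delta=2^{-K}$ and $x=(\delta^2+(1-\delta^2)\sigma^2)^{1/2}\in[\delta,1]$. Then $\sigma\le x\le\sigma+\delta$, and subadditivity gives $h(\sigma)\le h(x)\le h(\sigma)+\epsilon/n$. It suffices to approximate $h(x)$ within a factor $e^{\pm\epsilon/2}$ and multiply by $e^{-\epsilon/2}$.

The function $H(s)=\ln h(e^s)$ is $1$-Lipschitz, because $h$ is nondecreasing and $h(x)/x$ is nonincreasing. We take three steps, each with error at most $\epsilon/10$ in the logarithm of the result.

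1. Compute $\ln x$ by Theorem 1, at cost $K+O(\log^3K)$.
2. Apply a polynomial approximation of $H$ on $[-K-1,1]$. By Jackson's theorem, degree $O(K/\epsilon)$ suffices, at cost $O(\sqrt{K/\epsilon})$.
3. Exponentiate through $e^u=(e^{u/m})^m$, with $m$ a power of two of order $K$. By Proposition 1 this costs $O(\log^3K)$.

A Bernstein penalty is holomorphic with positive real part on the right half-plane. So $H$ is holomorphic on $|\operatorname{Im}s|<\pi/2$, with $|\operatorname{Im}H|<\pi/2$. Hence $H'=O(1)$ on $|\operatorname{Im}s|\le1$. As $H(0)=0$, we get $H=O(K)$ on a Bernstein ellipse of parameter $1+c/K$ around $[-K-1,1]$, for an absolute $c>0$. Its Chebyshev series can therefore be truncated at degree $O(K\log(K/\epsilon))$.

For a fixed standard penalty, compute $x$ to $O(K)$ bits by Theorem 1, and then $h(x)$ by Proposition 1. Since $h(x)\ge2^{-K}$, this gives the required relative accuracy. ∎

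#### Main convergence result

**Proof of Theorem 3(a).** The product count follows from Theorem 1, because all $R_i$ share $L_{k+1}$. We have $F_k=\tau^\alpha\operatorname{tr}P(Y)$ for a polynomial $P$, so $F_k$ is smooth on $S\ne0$. On $[0,1]$ this polynomial satisfies $|P-\phi|\le\eta\phi$, where $\eta=2^{-k^2}$ and

$$\phi(y)=y^\nu(y+\delta^2)^{\alpha-\nu}\sum_{i<\nu}c_iu^i,\qquad u=\frac{\delta^2}{y+\delta^2}.$$

With the full series, this expression equals $y^\alpha$. Since $0\le\nu-\alpha<1$, the $c_i$ are nonnegative and nonincreasing. Hence

$$0\le y^\alpha-\phi(y)\le y^\alpha u^\nu\le(yu)^\alpha\le\delta^p.$$

Thus $\psi=P-y^\alpha$ satisfies $\psi(0)=0$ and $|\psi|=O(\delta^p)$.

Next we bound $y\psi'(y)$. We have $\phi(y)-y^\alpha=\delta^p\chi(y/\delta^2)$ for a function $\chi$ that depends only on $p$. Near zero, $x\chi'(x)=O(x^\alpha)$. Near infinity, $\chi$ is $x^{\alpha-\nu}$ times an analytic function of $1/x$. So $x\chi'(x)$ is bounded.

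The degree of $P$ is $2^{O(k)}$, so Markov's inequality and the formula for $\phi$ give $|(P-\phi)''|\le2^{O(k)}$. Taylor's formula with step $\sqrt\eta$ then gives $|(P-\phi)'|\le\sqrt\eta\,2^{O(k)}=O(\delta^p)$. Hence $|y\psi'(y)|=O(\delta^p)$, and this expression extends by $0$ at $y=0$.

Differentiating, with $d\tau=\operatorname{tr}(Y^{\nu-1}dA)$, we obtain

$$F_k-\|S\|_p^p=\tau^\alpha\operatorname{tr}\psi(Y),$$

$$\nabla F_k\,S^\top-pA^\alpha=2\tau^\alpha\Big[Y\psi'(Y)+\operatorname{tr}\big(\alpha\psi(Y)-Y\psi'(Y)\big)\,Y^\nu\Big].$$

The matrix $Y$ has $r$ nonzero eigenvalues, all in $(0,1]$, and $\operatorname{tr}Y^\nu=1$. Also $\tau^\alpha\le\|S\|_p^p$, because $\nu\ge\alpha$. The bound follows. ∎

### B. Proofs of the lower bounds

A program with $M$ products can form polynomials of degree $2^M$, but it reads only $O(M^2)$ independent traces. We show that polynomially many random singular values mask the effect of all very small ones on these traces, apart from their first few moments. The masking values are so few that they add little to $\mathcal R(S)$.

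#### Auxiliary lemmas

For an integer $d\ge1$, let $\mu$ be the image of the measure $d\theta/(|\theta|+1/d)$ on $[-\pi,\pi]$ under $\theta\mapsto\sin^2(\theta/2)$. Its total mass is $2\ln(1+\pi d)$. A set of length $s$ has $\mu$-measure $O(d\sqrt s)$.

**Lemma 4.** *There is an absolute $\eta_0>0$ with the following property. If $f$ is a polynomial of degree at most $d$ and $\mu\{|f|>1\}\le\eta_0$, then $|f(z)|\le e^5$ for all complex $|z|\le1/(16d^2)$.*

*Proof.* Assume $f\neq0$. Let $G(w)=w^df((2-w-w^{-1})/4)$, a polynomial of degree at most $2d$. Put

$$u(\varphi)=\ln^+|G(e^{i\varphi})|,\qquad H=\max_{|\varphi|\le\pi}\frac{u(\varphi)}{1+d|\varphi|}.$$

Fix $|\theta|\le\pi$, and set $s=|\theta|+1/d$ and $\rho=e^{-s}$.

Replace each factor $w-a$ of $G$ that has $|a|<1$ by $1-\bar aw$. This preserves the modulus on the unit circle and does not decrease it inside. The logarithm of the new modulus is the Poisson integral of its boundary values. Each linear factor of the new polynomial grows by at most $2/(1+\rho)\le e^{s/2}$ between $\rho e^{i\theta}$ and $te^{i\theta}$, for $\rho\le t\le1$.

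The Poisson kernel at $\rho e^{i\theta}$ is at most $Cs/(s+\operatorname{dist}(\theta,\varphi))^2$, with distance measured on the circle. This is at most $Cs/(|\varphi|+1/d)^2$. Therefore

$$\ln|G(te^{i\theta})|\le ds+\int_{u>0}\frac{Cs\,Hd}{|\varphi|+1/d}\,d\varphi\le ds\,(1+CH\eta_0).$$

Take $\eta_0=1/(2C)$. The case $t=1$ gives $H\le1+H/2$, so the right side is at most $2ds$.

If $|z|\le1/(16d^2)$, write $z=\sin^2(\zeta/2)$ with $|\zeta|\le1/d$ and $\operatorname{Im}\zeta\ge0$. The bound applies at $w=e^{i\zeta}$ with $s\le2/d$. Hence $|f(z)|=|w|^{-d}|G(w)|\le e^5$. ∎

**Lemma 5.** *Let $C_0,C_1$ be lists of $\nu$ numbers in $[0,1]$ with equal power sums of orders $1,\dots,\nu-1$. For integers $q,s\ge1$ put $\tau=(2q^2)^{-1}(4sq^4)^{-1/\nu}$. There are lists $E_0,E_1$ of $q(q+1)/2$ numbers in $[0,1]$ such that the lists*

$$G_i=(s\text{ copies of }\tau C_i)\cup E_i,\qquad i=0,1,$$

*have equal power sums of orders $1,\dots,q$.*

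*Proof.* Write $T_i^*(y)=T_i(2y-1)$. For $1\le i\le q$ let

$$e_i=s\sum_{c\in C_0}T_i^*(\tau c)-s\sum_{c\in C_1}T_i^*(\tau c).$$

Taylor's formula and Markov's inequality give $|e_i|\le2s(2q^2\tau)^\nu=1/(2q^4)$.

For $t=\cos\varphi$, the $j$ roots of $T_j^*(y)=t$ satisfy $2y-1=\cos((\varphi+2\pi l)/j)$, $0\le l<j$. The sum of $T_i^*$ over them is $jT_{i/j}(t)$ if $j\mid i$, and zero otherwise.

Let $E_0$ consist of the roots of $T_j^*=0$, and $E_1$ of the roots of $T_j^*=t_j$, for $1\le j\le q$. We need

$$it_i+\sum_{j\mid i,\ j<i}j\big(T_{i/j}(t_j)-T_{i/j}(0)\big)=e_i .$$

This determines $t_i$ recursively. Using $|T_l'|\le l^2$, induction gives

$$|t_i|\le\frac1{2q^4}+\sum_{l\ge2}l\Big(\frac{i}{lq}\Big)^4\le\Big(\frac iq\Big)^4\le1.$$

So all the roots lie in $[0,1]$. ∎

#### Indistinguishable spectra

We use three published results.

- **Goldberg and Jerrum (1995).** Consider a family of sets with $v$ real parameters. Suppose membership is a fixed Boolean combination of $s$ polynomial inequalities, of degree at most $D$ in the parameters and the point. Then the VC dimension is at most $2v\log_2(8eDs)$.
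- **Haussler and Welzl (1987).** For such a family of VC dimension at most $v\ge1$, a probability measure and $\eta\le1/2$, some set of $O((v/\eta)\log(v/\eta))$ points meets every member of measure at least $\eta$.
- **Frobenius–Pólya factorization (Pólya, 1922).** Suppose the Wronskians $W_j=W(f_1,\dots,f_j)$, $j\le m$, of holomorphic functions have no zeros in a disc centred at $c$. Put $W_{-1}=W_0=1$ and $w_j=W_jW_{j-2}/W_{j-1}^2$. Then the iterated integrals $w_1\int_cw_2\int_c\cdots\int_cw_j$, $j\le m$, form a basis of $\operatorname{span}(f_1,\dots,f_m)$ there.

**Proposition 2.** *For integers $K\ge2$ and $0\le M\le K$ there are positive integers $Q,q\le K^{O(1)}$ and an open box $\Omega\subset(0,1)^Q$, with sides at most $16^{-K}$, that have the following property.*

*Let $2Q\le n\le2^K$. Let $D_0,D_1$ be lists of $\lfloor n/2\rfloor-Q$ numbers in $[0,4^{-M-6}]$ with equal power sums of orders $1,\dots,q$. Draw $y$ uniformly from $\Omega$. Let $S_i$ be diagonal, with both entries $\pm\sqrt z$ for each $z$ in $y$ and in $D_i$, and one further zero if $n$ is odd. Then, for every trace program $X$ with at most $M$ products and every Borel set $\mathcal E$,*

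$$\Pr(X(S_0)\in\mathcal E)\le0.02+1.02\Pr(X(S_1)\in\mathcal E).$$

*Proof.* Put $m=(M+2)^2$ and $d=2^{M+3}\ge m$. The box will not depend on the program, so we may fix the seed.

**Step 1: normalizing the queries.** Every available matrix is a linear combination of $u_{-1}(S),\dots,u_M(S)$. Here $u_{-1}=1$, $u_0=x$, and each later $u_j$ is a product of two linear combinations of its predecessors. Define $e_{jl}$ by $e_{jl}(x^2)=(u_ju_l)(x)+(u_ju_l)(-x)$. Up to a known term, each inner product equals

$$\sum_{l=1}^QP(y_l)+\sum_{z\in D_i}P(z)\tag{5}$$

for some $P$ in the span of the $e_{jl}$. This span has dimension at most $m$.

Skip every query that lies in the span of $1$ and the earlier queries, since its answer is known. At the end, add queries from the monomials of degrees $1,\dots,m$ until exactly $m$ independent queries have been made. Pad in the same way on answer sequences that cannot occur.

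The program now adaptively asks (5) for polynomials $P_1,\dots,P_m$ of degree at most $d$ whose derivatives are linearly independent. Call the tuples of this form *admissible*. Their coefficients are polynomials of degree $2^{O(K)}$ in $K^{O(1)}$ real parameters, namely the coefficients of all the linear combinations above.

**Step 2: one set of centres for all tuples.** For an admissible tuple, let $V=\operatorname{span}(P_1',\dots,P_m')$ and $W_j=W(P_1',\dots,P_j')$. Each $W_j$ is a nonzero polynomial of degree at most $md$. Call $c\in[0,1-1/B]$ *regular* for the tuple if

$$W_j(c)\ne0\quad\text{and}\quad|W_j^{(l)}(c)|\le B^l|W_j(c)|\qquad(j\le m,\ l\le md).$$

These conditions hold at distance at least $md/B$ from all complex zeros of the $W_j$. So the non-regular points of $[0,1]$ have total length at most $3m^3d^2/B$. Choose $B=O(m^3d^4)$ so that their $\mu$-measure is at most $\eta_0/2$.

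Consider the sets $\{c\text{ regular}:|f(c)|>1\}$, over all admissible tuples and all $f\in V$. They are defined by $2^{O(K)}$ inequalities of degree $2^{O(K)}$ in $K^{O(1)}$ parameters, so their VC dimension is $K^{O(1)}$. Since $\mu$ has mass $O(K)$, one set $\mathcal C\subset[0,1-1/B]$ of size $K^{O(1)}$ meets each of them that has $\mu$-measure at least $\eta_0/2$.

If $|f|\le1$ at all regular points of $\mathcal C$, it follows that $\mu\{|f|>1\}\le\eta_0$. Put $R=1/(16d^2)$. Lemma 4 and homogeneity show that every admissible tuple has a regular point in $\mathcal C$, and that

$$\max_{|z|\le R}|f(z)|\le e^5\max_{c\in\mathcal C\text{ regular}}|f(c)|\qquad(f\in V).\tag{6}$$

**Step 3: the box.** Attach $m$ coordinates to each $c\in\mathcal C$:

$$y_{c,l}=c+\rho s_l,\qquad\Big|s_l-\frac l{2m}\Big|<\frac1{8m},\qquad1\le l\le m.$$

They form the box $\Omega$, with $Q=m|\mathcal C|$. The number $\rho\le\min\{16^{-K},1/(2mB)\}$ is chosen below.

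Let $c$ be regular. On $|z-c|\le1/(2B)$, Taylor's formula gives $|W_j(z)/W_j(c)-1|\le\sqrt e-1$ and $|W_j'(z)/W_j(z)|\le5B$. Hence $w_j(z)/w_j(c)=\exp(O(B\rho))$ on $|z-c|\le\rho$. Rescaling the iterated integrals gives a basis $\phi_1,\dots,\phi_m$ of $V$ with

$$\phi_j(c+\rho s)=s^{j-1}\big(1+O(mB\rho)\big)\qquad(s\in\mathbb C,\ |s|\le1).$$

On the complex polydisc $|s_l-l/(2m)|\le1/(6m)$, the nodes lie in the unit disc and are at least $1/(6m)$ apart. The inverse Vandermonde matrix therefore has entries at most $(12m)^m$. We can thus choose $\rho=2^{-K^{O(1)}}$, independently of the tuple, so that $[\phi_j(y_{c,l})]_{j,l}$ has an inverse of norm at most $2^{K^{O(1)}}$ on this polydisc.

Consequently there are unique weights $v_{c,l}$, holomorphic in $y_{c,1},\dots,y_{c,m}$ and real on $\Omega$, such that

$$\sum_lv_{c,l}\,f(y_{c,l})=f(c)\qquad(f\in V).\tag{7}$$

By Cauchy's estimates, the weights and their first derivatives are at most $2^{K^{O(1)}}$ on $\Omega$. The same invertibility shows that

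$$\Phi(y)=\Big(\sum_{l=1}^QP_j(y_l)\Big)_{j\le m}$$

is a submersion on $\Omega$ for every admissible tuple.

**Step 4: absorbing the difference.** Let $\xi(P)=\sum_{D_0}P-\sum_{D_1}P$ for $P\in\operatorname{span}(P_1,\dots,P_m)$. Both lists lie in $[0,R/4]$, and the Taylor terms of $P$ up to order $q$ cancel. Cauchy's estimates and (6) give

$$|\xi(P)|\le n4^{-q}\max_{|z|\le R}|P'(z)|\le e^5n4^{-q}\max_{c\in\mathcal C\text{ regular}}|P'(c)|.$$

By the Hahn–Banach theorem, $\xi(P)=\sum_c\kappa_cP'(c)$, where the sum is over regular centres and $\sum_c|\kappa_c|\le e^5n4^{-q}$.

Define a vector field on $\Omega$ with components $\kappa_cv_{c,l}$ at regular centres and zero at the others. By (7), the derivative of $\sum_lP(y_l)$ along it is the constant $\xi(P)$. Choose $q=K^{O(1)}$ so large that, for every tuple, each component is less than $1/(100Q)$ times the side of $\Omega$, and the divergence is at most $0.01$, both in absolute value.

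Let $\Omega'$ be $\Omega$ with a fraction $1/(100Q)$ removed from both ends of every side. It has at least $98\%$ of the volume. The time-one flow $\Psi:\Omega'\to\Omega$ is a diffeomorphism onto its image, and

$$\Phi\circ\Psi=\Phi+(\xi(P_j))_{j\le m},\qquad\det D\Psi\ge e^{-0.01}.\tag{8}$$

**Step 5: adaptivity.** An answer sequence $a\in\mathbb R^m$ determines a tuple, and hence maps $\Phi_a$ and $\Psi_a$. The set $\Sigma_i(a)$ of points $y\in\Omega$ for which $S_i$ produces $a$ is a level set of $\Phi_a$. Give each level set the measure $\omega_a=\mathcal H^{Q-m}/J\Phi_a$, where $\mathcal H$ is Hausdorff measure and $J\Phi_a=\det(D\Phi_aD\Phi_a^\top)^{1/2}$. For Borel sets $\mathcal U\subset\Omega$ and $\mathcal A\subset\mathbb R^m$,

$$\operatorname{vol}\{y\in\mathcal U:S_i\text{ produces answers in }\mathcal A\}=\int_{\mathcal A}\omega_a(\Sigma_i(a)\cap\mathcal U)\,da.\tag{9}$$

To see this, apply the coarea formula once for each query. On the level manifold of the first $j-1$ answers, the $j$th query is a fixed smooth function. Its tangential gradient is nonzero by Step 3. The product of the lengths of these $m$ gradients is $J\Phi_a$.

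By (8), $\Psi_a$ maps $\Sigma_0(a)\cap\Omega'$ injectively into $\Sigma_1(a)$. It multiplies $\omega_a$ by $\det D\Psi_a$, because it translates the first $m$ coordinates in any local coordinate system that begins with $\Phi_a$. Thus

$$\omega_a(\Sigma_0(a)\cap\Omega')\le e^{0.01}\,\omega_a(\Sigma_1(a)).$$

Integrate by (9) over the answers whose output lies in $\mathcal E$, and add $\Pr(y\notin\Omega')\le0.02$. ∎

#### Main lower bounds

**Proof of Theorems 2(b) and 3(b).** For Theorem 2 use the given $K$. For Theorem 3 put $h(x)=x^p$ and $K=\lceil(1+1/p)\log_2(n/\epsilon)\rceil$. In both cases $n\le2^K$. Suppose a program with $M$ products has error at most $\epsilon(1+\mathcal R(S))$ with probability $2/3$ whenever $\|S\|\le1$. We may assume $M\le K$, since otherwise the claims hold.

Apply Proposition 2. The random singular values contribute at most $2Q$ to $\mathcal R(S_i)$. Each ranges over an interval of length at most $4^{-K}$, so their total contribution varies by at most $\epsilon$. For concave $h$ this follows from $nh(4^{-K})\le\epsilon$. For $x^p$ it follows from $n\max\{1,p\}4^{-K\min\{1,p\}}\le\epsilon$, which holds for small $\epsilon$.

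The remaining contribution is $\Gamma_i=2\sum_{z\in D_i}h(\sqrt z)$. If $\Gamma_0-\Gamma_1>\epsilon+2\epsilon(1+2Q+\Gamma_0)$, a threshold separates the correct outputs on $S_0$ from those on $S_1$. Proposition 2 would then give $2/3\le0.02+1.02/3$, which is false. Hence, for any $c>0$,

$$\Gamma_1\le(1-c)\Gamma_0\ \text{ and }\ \epsilon\le c/4\quad\Longrightarrow\quad\Gamma_0\le\frac{2\epsilon(3+4Q)}c.\tag{10}$$

Put $\Delta=2^{-M-6}$. We will take lists $G_i$ of length $K^{O(1)}$ from Lemma 5. Let $D_i$ consist of as many copies of $\Delta^2G_i$ as fit, padded with zeros. By the hypothesis on $n$, we have $n\ge2Q$ and there are at least $n/K^{O(1)}$ copies.

*Concave penalties.* Take $\nu=1$, $C_0=(1)$, $C_1=(0)$ and $s=32q^{10}$, so that $s\sqrt\tau=2q^2$. By concavity,

$$\sum_{z\in G_0}h(\Delta\sqrt z)\ge s\sqrt\tau\,h(\Delta)=2q^2h(\Delta),\qquad\sum_{z\in G_1}h(\Delta\sqrt z)\le q^2h(\Delta).$$

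So (10) applies with $c=1/2$, and gives $h(2^{-M-6})\le K^C\epsilon/n$. This is Theorem 2(b).

*Schatten norms.* Here $\alpha=p/2$ is not an integer, so $\nu=\lceil\alpha\rceil>\alpha$. Consider the map

$$(z_1,\dots,z_\nu)\mapsto\Big(\sum_jz_j,\dots,\sum_jz_j^{\nu-1},\sum_jz_j^\alpha\Big).$$

Its Jacobian is a nonzero multiple of a generalized Vandermonde determinant, which does not vanish at distinct positive points. So there are lists $C_0,C_1$ in $(0,1)$, depending only on $p$, with equal power sums up to order $\nu-1$ and with $\sum_{C_0}z^\alpha>\sum_{C_1}z^\alpha$.

In Lemma 5 we have $s\tau^\alpha=s^{1-\alpha/\nu}(2q^2)^{-\alpha}(4q^4)^{-\alpha/\nu}$. Choose $s=K^{O(1)}$ so that this exceeds a sufficiently large multiple of $q^2$. Each $E_i$ contributes at most $q^2$ to $\sum_{G_i}z^\alpha$. Hence, for some $c=c(p)>0$,

$$\sum_{G_0}z^\alpha\ge1,\qquad\sum_{G_1}z^\alpha\le(1-c)\sum_{G_0}z^\alpha.$$

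Therefore $\Gamma_0\ge n2^{-pM}/K^{O(1)}$. For $\epsilon\le c/4$, (10) gives $2^{pM}\ge n/(\epsilon K^{O(1)})$, which is the lower bound in Theorem 3(b). The final statement of Theorem 3 follows from part (a) with $k=\frac1p\log_2(n/\epsilon)+O(1)$. ∎
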